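# Finding Subnetworks Associated with Survival: Lower Bounds from the Number of Subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cancer sequencing studies record the mutated genes and the survival time of each patient. Hansen and Vandin asked for the connected set of $k$ genes in an interaction network that maximizes the log-rank statistic, and proved this NP-hard on networks with a hub. In applications the network is fixed, so one may hope that its structure permits a search much faster than listing its $N$ connected $k$-sets.

We prove lower bounds that depend on $N$ and not on the shape of the network. They concern *regular* sequences of networks: efficiently constructible ones in which $N$ is superpolynomial in the number of genes and grows at a steady exponential rate. On every regular sequence with $k=O(\log N)$, the exponent of $N$ in the time needed to estimate the optimal statistic within $\pm1$ is at least the exponent of Max-SAT with clauses of unrestricted width. One such sequence attains this bound. Both facts are unconditional. If randomized CNF-SAT on $\ell$ variables has no $(2-\varepsilon)^\ell\,\mathrm{poly}$ algorithm, exhaustive search therefore has the optimal exponent on all these sequences. For arbitrary $k$ we obtain the lower bound with Max-SAT of any fixed width. Finally, suppose a family contains, for each $\ell$, a network of size polynomial in $\ell$ with $N\ge2^\ell$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm for that family distinguishes an optimal two-sided statistic of at most $1$ from one of at least $m^{1/2-\varepsilon}$, where $m$ is the number of patients.

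## 1 Introduction

Large sequencing studies make it possible to look for mutations associated with survival. Different patients carry mutations in different genes of the same pathway, so the association may be visible only for a group of interacting genes. Hansen and Vandin [13] (see also [2]) scored such a group by the log-rank statistic, comparing the patients who have a mutation in the group with those who have none.

The best connected group of $k$ genes can be found by listing all $N$ of them. This is expensive: [13] reports more than $10^{15}$ connected groups of $8$ genes in a human interaction network. For additive scores, color-coding [1] replaces $N$ by $2^{O(k)}$. The log-rank score is not additive, and the color-coding algorithm NoMAS of [13] can miss the optimum.

The NP-hardness proof in [13] places a set cover instance on the neighbors of a hub. It does not say how much of the factor $N$ is necessary, and it does not cover networks without hubs. Since one network is used for many cohorts, it is natural to ask whether *some* network structure, such as bounded degree, planarity or the absence of cycles, makes the search much faster than enumeration.

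### 1.1 Our Contribution

We make three contributions. First, for $k=O(\log N)$ we give a randomized reduction from Max-SAT on $\lfloor\log_2N\rfloor$ variables to the log-rank problem on any network with $N$ connected $k$-sets (Theorem 1). It succeeds with probability at least $N^{-\eta}$, for any fixed $\eta>0$, and it never reads the edges of the network. The condition on $k$ holds if there is a vertex of degree at least $2k$. It also holds in the color-coding regime $k=O(\log n)$, where $n$ is the number of genes, whenever $N\ge n$.

Second, we determine the best exponent that any regular sequence of networks with $k=O(\log N)$ can offer for estimating the optimum within $\pm1$. It equals the exponent of Max-SAT (Theorem 2). Under the randomized CNF-SAT hypothesis, exhaustive search thus has the optimal exponent on each such sequence. Under the non-uniform version of $\mathrm{FPT}\ne\mathrm{W}[1]$, none of them admits time $N^{o(1)}\,\mathrm{poly}$ (Theorem 3). A structural property of connected sets removes the condition on $k$ from the lower bound, at the price of using Max-SAT of fixed width (Theorem 4).

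Third, we consider networks of size $\ell^{O(1)}$ with $N\ge2^\ell$, one for each $\ell$, with arbitrary $k$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, polynomial time cannot separate cohorts of $m$ patients in which every subnetwork has two-sided statistic at most $1$ from cohorts in which one reaches $m^{1/2-\varepsilon}$ (Theorem 5). The statistic never exceeds $\sqrt m$.

### 1.2 Related Work

The closest results are the NP-hardness theorems of [13]. Inamdar et al. [16] prove parameterized inapproximability for connected maximum coverage on stars. Pătraşcu and Williams [22] and Fischer, Künnemann and Redzic [7] give conditionally tight bounds for domination and coverage without a connectivity constraint. Komusiewicz and Sorge [18] optimize general objectives over connected sets by enumeration. Our lower bounds hold on a network that the reduction does not choose. Marx [20] proved a result of that kind for constraint satisfaction.

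The Exponential Time Hypothesis and its strong form were reported to be refuted in October 2026 (see [19, 21]), and we use neither. Those hypotheses concern clauses of fixed width. The hypothesis of Cygan et al. [4] that *unrestricted* CNF-SAT has no $(2-\varepsilon)^\ell\,\mathrm{poly}$ algorithm is listed as open in [21]. Because our reduction preserves the exponent, it remains informative if that hypothesis also fails.

Our construction uses patients as pooled tests on genes. Gonen, Langberg and Sprintson [9] distinguish all members of a family of $N$ sets of size $k$ with $O(k\log N)$ tests, and De Bonis [5] studies the same setting. We need to distinguish only $N^{1-\eta}$ members, but must compress the outcomes to $\log_2N$ bits, each depending on a constant number of tests.

We borrow several ideas: random coloring [1], hashing each coordinate down to its conditional information [27], and guessing how information is distributed over coordinates, as in disperser constructions [24]. We also use Schuler's width reduction [26], applied to Max-SAT in [23]. Theorem 5 amplifies the gap of Håstad [14] by multiplying equations, an idea used by Håstad and Venkatesh [15].

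## 2 Methods and Algorithms

Section 2.1 defines the problem, Section 2.2 describes the reduction, and Section 2.3 states its properties. All proofs are in the Appendix. Logarithms are to base $2$.

### 2.1 Computational Problem

A *network* is a graph $G$ on a set $\mathcal G$ of $n$ genes, together with an integer $k\ge1$. Let $N$ be the number of $k$-sets that induce a connected subgraph.

A *cohort* consists of $m$ patients in increasing order of survival time. Patient $i$ has a set $A_i\subseteq\mathcal G$ of mutated genes and a bit $c_i$, which is $0$ if the patient is censored. Put
$$w_i=c_i-\sum_{j\le i}\frac{c_j}{m-j+1}.$$
For $S\subseteq\mathcal G$, let $m_1=m_1(S)$ count the patients with $A_i\cap S\neq\emptyset$. As in [13], the log-rank statistic and its variance are
$$V(S)=\sum_{i:A_i\cap S\ne\emptyset}w_i,\qquad \sigma(S)^2=\frac{m_1(m-m_1)}{m(m-1)}\sum_{j=1}^m c_j\Big(1-\frac1{m-j+1}\Big).$$
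The normalized statistic is $z(S)=V(S)/\sigma(S)$, with $z(S)=0$ if $\sigma(S)=0$. The score in [13] is a positive multiple of $z$.

The vector $w$ is the sum, over uncensored $j$, of the orthogonal vectors $e_j-\mathbf 1_{[j,m]}/(m-j+1)$. Hence $\sum_iw_i=0$, and the last sum in the display equals $\sum_iw_i^2$. By Cauchy–Schwarz, $|z(S)|\le\sqrt{m-1}$.

**The log-rank estimation problem.** Given a network and a cohort, compute within additive error $1$ the number
$$Z^*=\max\{|z(S)|:\ S\text{ is a connected }k\text{-set}\}.$$

Solving the max connected $k$-set log-rank problem of [13] for both tails solves this problem. Our lower bounds also hold, with the same proofs, for the one-sided maximum of $z$.

A sequence $\mathcal N=(G_i,k_i)_{i\ge1}$ is **regular** if its $i$-th member can be constructed in time $2^{o(i)}$ and $\log N_i=(\beta+o(1))i$ for a constant $\beta>0$. In particular $n=N^{o(1)}$.

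Let $\alpha(\mathcal N)$ be the infimum of the $\alpha\ge0$ for which a bounded-error randomized algorithm solves the estimation problem on $\mathcal N$ in time $N^\alpha(nm)^{O(1)}$. The algorithm may be designed for $\mathcal N$. Connected $k$-sets can be listed with polynomial delay [6], so $\alpha(\mathcal N)\le1$.

For a CNF formula $\varphi$ with $\ell$ variables and $s\ge1$ clauses, possibly repeated, let $\mathrm{val}_\varphi(a)$ count the clauses satisfied by the assignment $a$. Let $\mathrm{opt}(\varphi)$ be its maximum. The **Max-SAT exponent** $\mu$ is the infimum of the $\alpha\ge0$ for which $\mathrm{opt}(\varphi)$ can be computed with bounded error in time $2^{\alpha\ell}|\varphi|^{O(1)}$. Define $\mu_d$ in the same way for clauses of width at most $d$. The *randomized CNF-SAT hypothesis* says that the corresponding exponent for satisfiability is $1$. It implies $\mu=1$.

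### 2.2 Algorithm

The reduction builds a random map $\pi$ from gene sets to assignments. It then builds a cohort in which $z(S)$ is nearly proportional to the number of clauses satisfied by $\pi(S)$.

**Hashing words.** Fix finite alphabets $\Sigma_1,\dots,\Sigma_Q$ and an integer $t\ge1$. A *$t$-hash* is drawn as follows. Choose uniformly a vector $(a_1,\dots,a_Q)$ of nonnegative integers with sum at most $\lfloor\ell/t\rfloor$. Then choose independent uniformly random functions $h_j:\Sigma_j\to\{0,1\}^{t(a_j+2)}$. A word $x$ is mapped to the concatenation $h_1(x_1)\cdots h_Q(x_Q)$, which has at most $\ell+2tQ$ bits.

**Coverage expressions.** Let $y_A(S)$ be $1$ if $A\cap S=\emptyset$, and $0$ otherwise. An *expression of length $B$* is a sum of at most $B$ terms $\pm y_A$. Since $y_\emptyset=1$ and $y_Ay_{A'}=y_{A\cup A'}$, lengths add under sums and multiply under products. A $\{0,1\}$-valued function of $r$ of the $y_A$ has an expression of length $3^r$: sum the indicators of its accepted inputs and expand.

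**The reduction.** The parameters $Q=O(\ell)$, $t,T=O(1)$ and $d=O(\log(s+1))$ are fixed in the Appendix.

1. Color the genes independently and uniformly with $Q$ colors. A set whose genes have distinct colors is *colorful*. View it as a word whose $j$-th letter is its gene of color $j$, or $\bot$ if it has none.
2. Draw a $t$-hash for these words. Add $h_j(\bot)$ modulo $2$ to every value of $h_j$, so that $h_j(\bot)=0$. For each $j$ and each bit of $h_j$, form a *pool* consisting of the genes of color $j$ for which that bit is $1$.
3. Add empty pools until there are $TQ'$ pools, where $Q'=\lceil(\ell+2tQ)/T\rceil$. Record which pools a set $S$ meets, and read this record as a word of $Q'$ letters from $\{0,1\}^T$. Apply an independent $1$-hash, truncate or pad to $\ell$ bits, and add a uniformly random vector modulo $2$, the same for all $S$. The result is $\pi(S)$.
4. Repeat $\lfloor\ell/d\rfloor$ times: choose uniformly among the $s$ clauses and the option of doing nothing. If the chosen clause is not yet satisfied and has more than $d$ remaining literals, set its first $d$ remaining literals to false and simplify the formula. At the end, cut each remaining clause to its first $d$ literals. Keep satisfied clauses as the constant true, and call the result $\psi$.
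5. Write $\mathrm{val}_\psi(\pi(S))$ as an expression, and convert it into a cohort by Proposition 4 below.

Steps 1 and 2 describe a gene set by $O(\ell)$ bits, however many genes there are. Step 3 removes the constant factor, which would otherwise be lost in the exponent.

### 2.3 Analysis of the Reduction

A $t$-hash preserves much of any set of words, without knowing the set.

**Proposition 1.** *For every set $W$ of at most $2^\ell$ words of length $Q$, a $t$-hash $h$ satisfies*
$$\mathbf E\,|h(W)|\ \ge\ |W|\,(1-2^{-t})^Q\Big/\binom{Q+\lfloor\ell/t\rfloor}{Q}.$$

Applying this twice gives the main property of $\pi$.

**Proposition 2.** *Fix $C\ge1$ and $\eta\in(0,1]$. The parameters of Steps 1–3 can be chosen, with $T$ depending only on $C$ and $\eta$, so that the following holds for all large $\ell$.*

1. *There are $O(\ell)$ pools, and each bit of $\pi(S)$ is determined by which of at most $T$ pools $S$ meets.*
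2. *Let $\mathcal F$ be any family of at least $2^\ell$ sets, each of size at most $C\ell$, and let $a\in\{0,1\}^\ell$. With probability at least $2^{-\eta\ell}$, some $S\in\mathcal F$ has $\pi(S)=a$ and has at most one element in each pool.*

The weights $w_i$ cannot be chosen freely, and $\sigma(S)$ varies with $S$. The next two propositions handle both issues without censoring. Write $H_m=\sum_{j\le m}1/j$.

**Proposition 3.** *Let $P_1,\dots,P_q$ be expressions of length $b$, and let $m\ge40qb$ be even and sufficiently large. Put $\theta_j=\frac14+10b(j-1)/m\in[\frac14,\frac12]$. One can efficiently construct an uncensored cohort of $m$ patients such that, for every nonempty $S$,*
$$\Big|V(S)-\sum_j\theta_jP_j(S)\Big|\le\frac{10qb^2}{m}+1,\qquad \Big|m_1(S)-\frac m2\Big|\le qb+H_m+1.$$
*In particular, $\sqrt m/3\le\sigma(S)\le\sqrt m/2$.*

**Proposition 4.** *Fix $\varepsilon\in(0,\frac12)$. Given an expression $P$ of length $B\ge2$, one can construct in time $nB^{O(1)}$ an uncensored cohort of $m=B^{O(1)}$ patients and a number $\kappa\ge\max\{8,2m^{1/2-\varepsilon}\}$ such that $|z(S)/\kappa-P(S)|\le\frac14$ for every nonempty $S$.*

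Combining these, we obtain the following.

**Theorem 1.** *Fix $C\ge1$ and $\eta\in(0,1]$. Given $n$ and a CNF formula $\varphi$ with $s$ clauses and a sufficiently large number $\ell$ of variables, the reduction runs in time $n(\ell+s)^{O(1)}$. It outputs an uncensored cohort of $(s+1)^{O(1)}$ patients and a number $\kappa\ge8$.*

*For every network on these $n$ genes with $N\ge2^\ell$ and $k\le C\ell$, the number $Z^*/\kappa$ is within $\frac14$ of an integer. This integer is always at most $\mathrm{opt}(\varphi)$, and equals $\mathrm{opt}(\varphi)$ with probability at least $2^{-\eta\ell}$.*

## 3 Results

Section 3.1 treats running time when $k=O(\log N)$. Section 3.2 treats running time and approximation for arbitrary $k$.

### 3.1 Subnetworks of size $O(\log N)$

**Theorem 2.** *Every regular sequence $\mathcal N$ with $k=O(\log N)$ satisfies $\alpha(\mathcal N)\ge\mu$. Equality holds for the complete graphs on $2i$ genes with $k=i$. In particular, $\alpha(\mathcal N)=1$ for all such sequences if and only if $\mu=1$.*

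So $\mu$ is the largest lower bound on the exponent that is valid for all these sequences. We give four applications.

*Trees of maximum degree $3$.* Take the complete binary tree of height $\lceil k^{2/3}\rceil$. There are $4^{k-o(k)}$ binary trees with $k$ nodes, and their average height is $O(\sqrt k)$ [8]. By Markov's inequality most of them fit, so $N=4^{k+o(k)}$. If $\mu=1$, no algorithm runs in time $(4-\varepsilon)^k(nm)^{O(1)}$ on these trees, while enumeration takes time $4^k(nm)^{O(1)}$.

*Grids.* The $k\times k$ grid has $N=(\lambda+o(1))^k$, where $\lambda$ is the growth constant of polyominoes [17]. If $\mu=1$, the infimum of the attainable bases is exactly $\lambda$.

*Fixed $k$.* Theorem 1 does not require $n=N^{o(1)}$, so it also applies to $k=8$. Suppose that networks with fixed $k$ and $\log N_i=(\beta+o(1))i$ can be constructed in time $N^\alpha$, and that the estimation problem on them can be solved in time $N^\alpha m^{O(1)}$. The proof of Theorem 2 then gives $\alpha\ge\mu$.

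*Longer lists in NoMAS.* A modification in [13] stores $r$ subnetworks in each table entry and takes time $r^22^{O(k)}(nm)^{O(1)}$. On a regular sequence with $k=o(\log N)$, lists of length $N^\gamma$ with $\gamma<\mu/2$ cannot make it correct with bounded error on all cohorts.

A weaker conclusion needs no assumption about the exact cost of satisfiability. We use the non-uniform version of $\mathrm{FPT}\neq\mathrm W[1]$: there is no constant $b$ such that, for every $K$, the $K$-Clique problem on $\nu$ vertices has circuits of size $O(\nu^b)$.

**Theorem 3.** *Under this assumption, no regular sequence with $k=O(\log N)$ admits an algorithm for the estimation problem with running time $N^{o(1)}(nm)^{O(1)}$.*

### 3.2 Subnetworks of any size

When $k$ is much larger than $\log N$, a $k$-set is too large for Step 1. Connectivity supplies a shorter description of it.

**Proposition 5.** *Let a connected graph on $n'$ vertices have at most $2^L$ connected $k$-sets, where $L\ge1$ is an integer and $2L\le k\le n'-L$. For every spanning tree and every connected $k$-set $S$, at most $64L$ tree edges have exactly one end in $S$.*

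Running the reduction on these edges gives a bound with no restriction on $k$.

**Theorem 4.** *Every regular sequence $\mathcal N$ satisfies $\alpha(\mathcal N)\ge\sup_d\mu_d$.*

The lower bounds in Theorems 2–4 also hold for deciding whether $\max_Sz(S)\ge m^{1/2-\varepsilon}$ or $\max_Sz(S)\le-m^{1/2-\varepsilon}$. Indeed, each proof needs only the maximum of an integer-valued expression $P$. Applying Proposition 4 to $2P-2\tau+1$ turns the question whether this maximum is at least an integer $\tau$ into that decision problem.

For the two-sided statistic, a large negative value is also a discovery. A cohort with nothing to discover must keep every $z(S)$ near zero.

**Theorem 5.** *Fix $\varepsilon\in(0,\frac12)$ and a family that contains, for each large $\ell$, a network with $n\le\ell^{O(1)}$ and $N\ge2^\ell$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm distinguishes $Z^*\le1$ from $Z^*\ge m^{1/2-\varepsilon}$ on this family, even for uncensored cohorts.*

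This covers networks with a hub of degree $n^{\Omega(1)}$, taking $k$ to be half that degree. It also covers grids.

## 4 Conclusion

We studied how much the choice of network can help in finding subnetworks associated with survival. Among regular sequences with $k=O(\log N)$, the smallest exponent of $N$ for the estimation problem is exactly the Max-SAT exponent. A polynomial saving over enumeration on any one of them would give a $(2-\varepsilon)^\ell\,\mathrm{poly}$ algorithm for Max-SAT, and hence for CNF-SAT, with clauses of any width. We do not prove $\mu=1$, so the optimality of enumeration itself is conditional.

Two questions remain. The first is whether $\alpha(\mathcal N)\ge\mu$ holds without the condition on $k$. The second concerns the data. Our cohorts are worst-case and lie outside the Planted Subnetwork Model of [13], and it would be useful to know which weaker assumptions on mutations permit a fast exact search.

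# Appendix

## A Proofs

### Proof of Proposition 1

For $x\in W$, let $n_j(x)$ count the words of $W$ that share their first $j$ letters with $x$. Thus $n_0(x)=|W|$ and $n_Q(x)=1$. Define the *profile* of $x$ by
$$a_j(x)=\Big\lfloor\frac1t\log\frac{n_{j-1}(x)}{n_j(x)}\Big\rfloor .$$
The logarithms telescope, so $\sum_ja_j(x)\le\lfloor\ell/t\rfloor$. Let $W_a$ be the set of words with profile $a$. For the random vector $a$ chosen by the hash,
$$\mathbf E|W_a|=|W|\Big/\binom{Q+\lfloor\ell/t\rfloor}{Q}.$$

Fix $a$ and a prefix of length $j-1$. If a letter follows this prefix in some word of $W_a$, then it follows the prefix in more than a fraction $2^{-t(a_j+1)}$ of the words of $W$ with that prefix. Hence there are fewer than $2^{t(a_j+1)}$ such letters.

Call $x\in W_a$ *isolated* if, for every $j$, no other letter that follows $x_1\cdots x_{j-1}$ in $W_a$ has the same $h_j$-value as $x_j$. By a union bound, the condition at $j$ fails with probability at most $2^{-t}$. The functions $h_j$ are independent, so $x$ is isolated with probability at least $(1-2^{-t})^Q$.

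Two isolated words have different hashes at the first position where they differ. So $|h(W)|$ is at least the number of isolated words. ∎

### Proof of Proposition 2

Put $\gamma=\eta/4$ and $Q=\lceil2C^2\ell/\gamma\rceil$. We use the inequality $1-x\ge4^{-x}$ for $0\le x\le\frac12$. Since $Q/\ell$ is bounded, a large enough constant $t$ gives
$$(1-2^{-t})^Q\ge2^{-\gamma\ell},\qquad \binom{Q+\lfloor\ell/t\rfloor}{Q}\le\big(e(1+tQ/\ell)\big)^{\ell/t}\le2^{\gamma\ell}.\tag{1}$$
Next, $Q'/\ell=O(1/T)+1/\ell$. For a large enough constant $T$ and all large $\ell$, we therefore have
$$8^{Q'}\binom{Q'+\ell}{Q'}\le2^{\gamma\ell}.\tag{2}$$
Part 1 holds because each output bit of the second hash depends on one letter.

For part 2, pass to a subfamily with exactly $2^\ell$ members. Each member is colorful with probability at least
$$(1-C\ell/Q)^{C\ell}\ge4^{-C^2\ell^2/Q}\ge2^{-\gamma\ell}.$$
The set $W$ of words of the colorful members thus has $\mathbf E|W|\ge2^{(1-\gamma)\ell}$.

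A colorful set has at most one element in each pool. Since $h_j(\bot)=0$, the record of the pools it meets is the hash of its word. The translation in Step 2 does not change the number of distinct hashes. By Proposition 1 and (1), the expected number of distinct records is at least $2^{(1-3\gamma)\ell}$. It is never more than $2^\ell$.

Apply Proposition 1 again, with $t=1$ and words of length $Q'$. This loses a factor of at most $2^{Q'}\binom{Q'+\ell}{Q'}$ in expectation. Truncation removes at most $2Q'$ bits, and so loses a further factor of at most $4^{Q'}$. By (2), the colorful members have at least $2^{(1-4\gamma)\ell}$ distinct images in expectation.

A uniformly random translate of a set $Y\subseteq\{0,1\}^\ell$ contains $a$ with probability $|Y|/2^\ell$. The required probability is therefore at least $2^{-4\gamma\ell}=2^{-\eta\ell}$. ∎

### Proof of Proposition 3

Without censoring, $w_1=1-1/m$ and $w_i-w_{i+1}=1/(m-i)$. If $w_i\ge-\frac12$, then
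$$\ln\frac{m+1}{m-i+1}\le H_m-H_{m-i}\le\frac32 .$$
This gives $m-i+1>m/4.5$, and hence $w_i-w_{i+2}\le10/m$ for large $m$. Consequently, every half-open interval of length $10b/m$ inside $[-\frac12,\frac12]$ contains the weights of at least $b$ odd-numbered patients.

Since the weights sum to zero,
$$V(S)=-\sum_iw_i\,y_{A_i}(S).$$
We assign the sets $A_i$ in three groups.

*Patients for the terms.* The intervals $I_j=[\theta_j,\theta_j+10b/m)$ are disjoint and lie in $[\frac14,\frac12)$. For each term $+y_A$ of $P_j$, give the set $A$ to a new odd-numbered patient with weight in $-I_j$. For each term $-y_A$, use a patient with weight in $I_j$. These patients contribute $\sum_j\theta_jP_j(S)$, with error at most $qb\cdot10b/m$.

*Patients without mutations.* Give $A_i=\emptyset$ to all even-numbered patients. Their total weight is
$$-\frac12\sum_{i\text{ odd}}\frac1{m-i}\in[-H_m/2,\,0).$$
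Add patients $1,3,5,\dots$ to this group until its total weight lies in $[0,1)$. For large $m$, at most $H_m+1$ are needed and all have weights in $(\frac12,1)$, so none has been used already. This group changes $V(S)$ by less than $1$.

*Remaining patients.* Give them $A_i=\mathcal G$. They contribute nothing to the displayed sum when $S\ne\emptyset$.

The bound on $V$ follows. The patients with no mutation in $S$ are the second group and part of the first, which gives the bound on $m_1$. In particular $|m_1-m/2|\le m/30$ for large $m$. The bounds on $\sigma$ now follow from
$$\sigma(S)^2=\frac m4\Big(1-\frac{4(m_1-m/2)^2}{m^2}\Big)\frac{m-H_m}{m-1}.\tag{3}$$
∎

### Proof of Proposition 4

Fix an integer $D\ge3$ with $\varepsilon(2D+4)>4$. We may increase $B$ to exceed any given constant. Put
$$\Lambda=B^{2D},\qquad m=4\Lambda B^4,\qquad \kappa=\frac{\Lambda}{2\sqrt m}=\frac{B^{D-2}}4 .$$
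For large $B$ we have $\kappa\ge\max\{8,2m^{1/2-\varepsilon}\}$.

Apply Proposition 3 with $q=1$ to $\Lambda P$, which has length $\Lambda B$. Together with (3), this gives
$$V(S)=\frac\Lambda4\big(P(S)+O(B^{-2})\big),\qquad\sigma(S)=\frac{\sqrt m}2\big(1+O(B^{-2})\big).$$
Since $|P(S)|\le B$, we obtain $z(S)/\kappa=P(S)+O(1/B)$. ∎

### Proof of Theorem 1

We may assume that no clause repeats a variable. Take $d=\lceil(2/\eta)\log(s+1)\rceil$ in Step 4, and use Proposition 2 with $\eta/2$.

Every assignment $a$ has $\mathrm{val}_\psi(a)\le\mathrm{opt}(\varphi)$. Indeed, overwrite $a$ with the values fixed in Step 4. The resulting assignment satisfies each clause of $\varphi$ whose counterpart in $\psi$ is satisfied by $a$.

Fix an optimal assignment $a^*$. During Step 4, call a clause *bad* if it is not yet satisfied, has more than $d$ remaining literals, and its first $d$ remaining literals are false under $a^*$. Call a choice *correct* if it picks a bad clause, or does nothing when there is none. All choices are correct with probability at least $(s+1)^{-\ell/d}\ge2^{-\eta\ell/2}$.

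Suppose they are. Then all fixed values agree with $a^*$. No bad clause remains at the end, because either some round found none or fewer than $d$ variables are left. So $a^*$ satisfies every clause that is cut, and $\mathrm{val}_\psi(a^*)=\mathrm{opt}(\varphi)$.

Independently, with probability at least $2^{-\eta\ell/2}$, some connected $k$-set has $\pi(S)=a^*$. Put $P(S)=\mathrm{val}_\psi(\pi(S))$. Its maximum over connected $k$-sets is at most $\mathrm{opt}(\varphi)$, with equality with probability at least $2^{-\eta\ell}$.

Each clause of $\psi$, evaluated at $\pi(S)$, depends on at most $dT$ pools. Hence $P$ has an expression of length $s3^{dT}=(s+1)^{O(1)}$. Apply Proposition 4 with $\varepsilon=\frac14$. Since $P\ge0$, both $z(S)/\kappa$ and $|z(S)|/\kappa$ are within $\frac14$ of $P(S)$. The hash tables, the expression and the cohort can all be written in time $n(\ell+s)^{O(1)}$. ∎

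### Proof of Theorem 2

*Lower bound.* Let $\alpha>\alpha(\mathcal N)$ and $\eta\in(0,1]$. Fix a rational $\rho$ with $1<\rho\beta<1+\eta$. Given a formula with $\ell$ variables, construct the network with index $\lceil\rho\ell\rceil$. For large $\ell$ it has $k=O(\ell)$ and
$$n=2^{o(\ell)},\qquad n2^\ell\le N\le2^{(1+\eta)\ell}.\tag{4}$$

Run the reduction $\lceil3\cdot2^{\eta\ell}\rceil$ times. For each cohort, estimate $Z^*$ by the median of $O(\ell)$ runs of the algorithm, divide by $\kappa$, and round. With probability at least $0.9$ all the estimates are within $1$. Since $\kappa\ge8$, rounding then recovers the integers of Theorem 1. The largest of these is $\mathrm{opt}(\varphi)$ with probability at least $1-e^{-3}$.

The total time is $2^{(\eta+\alpha(1+\eta)+o(1))\ell}|\varphi|^{O(1)}$. Letting $\eta\to0$ and $\alpha\to\alpha(\mathcal N)$ gives $\mu\le\alpha(\mathcal N)$.

*Equality for complete graphs.* Here $N=2^{n-o(n)}$. It suffices to solve the estimation problem with polynomially many Max-SAT instances of polynomial size on $n$ variables $x_g$, where $x_g$ indicates $g\in S$.

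Consider any integer combination of the indicators $[A_i\cap S\ne\emptyset]$ with polynomially bounded coefficients. It can be maximized over $k$-sets by Max-SAT, as follows.

- A positive coefficient is represented by copies of the clause $\bigvee_{g\in A_i}x_g$.
- A negative coefficient is represented using the identity
$$p-[x_1\vee\dots\vee x_p]=\sum_{j=1}^p[x_1\vee\dots\vee x_{j-1}\vee\neg x_j].$$
- The size is enforced by a sufficiently large polynomial multiple of $-(\sum_gx_g-k)^2$. Up to a constant, this is a nonnegative combination of the clauses $x_g$ and $\neg x_g\vee\neg x_{g'}$.

A maximizer is found by fixing the variables one at a time.

It remains to handle the normalization. If all $w_i$ vanish, then $Z^*=0$. Otherwise $\sum_iw_i^2\ge\frac12$, so $\sigma(S)\ge(2m)^{-1/2}$ whenever $0<m_1<m$. Let $R=4m^2$. Round the partial sums of $w$ to the nearest multiples of $1/R$, and take differences. The new weights still sum to zero, and each differs from the old one by at most $1/R$. Let $\tilde V$ be the resulting statistic, and put $\tilde z=\tilde V/\sigma$. Then $|\tilde z-z|<\frac12$, so it suffices to maximize $|\tilde z|$.

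The points $(m_1(S),R\tilde V(S))$ have integer coordinates of size $m^{O(1)}$. As a function of $m_1\in[0,m]$, the standard deviation $\sigma$ is concave. Hence each region $\{(u,v):|v|\le\tau R\sigma(u)\}$ with $\tau\ge0$ is convex. Any point with $m_1\in\{0,m\}$ has $\tilde V=0$ and lies in all these regions. It follows that $|\tilde z|$ is maximized at a vertex of the convex hull of the points.

Each vertex is the unique maximizer of a linear function with integer coefficients of size $m^{O(1)}$. We maximize every such function by Max-SAT and keep the best set found. ∎

We now use the Sauer–Shelah lemma [12, 25]. It states that a subset of $\{0,1\}^r$ with more than $\sum_{j<v}\binom rj$ elements *shatters* some $v$ coordinates, meaning that it takes all $2^v$ values on them.

### Proof of Theorem 3

Suppose such an algorithm exists. Fix $K$, and consider $K$-Clique on $\nu=2^u$ vertices, padding with isolated vertices if necessary. Put $\ell=10Ku$. Choose a network as in (4) with $\eta=1$. It has $k\le C\ell$, with $C$ independent of $K$.

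Let $\mathcal F$ be its family of connected $k$-sets. Proposition 2 with $\eta=\frac12$ gives $\mathbf E|\pi(\mathcal F)|\ge2^{\ell/2}$. Fix a map $\pi$ attaining this bound. Since $\sum_{j\le\ell/10}\binom\ell j\le2^{0.47\ell}$, its image shatters $Ku$ coordinates. Take the map and these coordinates as advice, of length $n\ell^{O(1)}=\nu^{o(1)}$.

Read the $Ku$ coordinates as the names of $K$ vertices. For each pair of positions and each ordered pair of equal or nonadjacent vertices, write a clause of width $2u$ that forbids that pair. There are at most $K^2\nu^2$ clauses. Some $S\in\mathcal F$ satisfies them all through $\pi$ if and only if the graph has a $K$-clique.

The number of satisfied clauses has an expression of length $K^2\nu^23^{2uT}$. Proposition 4 gives a cohort of $(K\nu)^{O(1)}$ patients, with an exponent independent of $K$. One call to the algorithm decides the instance in time $\nu^{o(1)}(K\nu)^{O(1)}$.

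The standard conversion of a randomized algorithm with advice into circuits has a fixed polynomial overhead [3]. We obtain circuits of size $O(\nu^b)$ with $b$ independent of $K$, a contradiction. ∎

### Proof of Proposition 5

Write $\partial A$ for the set of vertices outside $A$ that have a neighbor in $A$.

*Small connected sets have small boundary.* Let $A$ be connected with $1\le|A|\le k-L$, and put $b=|\partial A|$. Every component of the graph with $A$ removed meets $\partial A$. So the vertices outside $A$ can be partitioned into $b$ trees rooted at the vertices of $\partial A$, of sizes $s_1,\dots,s_b\ge1$. Order each tree so that parents precede children.

Adding a prefix of each tree to $A$ gives a connected set. The number of connected $k$-sets is therefore at least the coefficient of $X^{k-|A|}$ in
$$\prod_{j=1}^b(1+X+\dots+X^{s_j}).$$
A product of symmetric unimodal polynomials with nonnegative coefficients is symmetric and unimodal [11]. This product has degree $n'-|A|$, and $L\le k-|A|\le n'-|A|-L$. So the coefficient is at least that of $X^L$, which is at least $\binom bL$. If $b>2L$, then $\binom bL\ge(b/L)^L>2^L$, a contradiction. Hence $|\partial A|\le2L$.

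*Larger connected sets.* For any connected $A$, take a walk around a spanning tree of $A$ and cut it into stretches of at most $k-L$ vertices. Since $k-L\ge k/2$, at most $\lceil4|A|/k\rceil$ stretches are needed. Thus
$$|\partial A|\le2L\lceil4|A|/k\rceil .$$
In particular, $B=\partial S$ has $|B|\le8L\le4k$. Every connected $A\subseteq S\cup B$ then has $|\partial A|\le40L$.

*The inner boundary.* Let $I$ be the set of vertices of $S$ that are adjacent to $B$. Start with $A=B$, which is nonempty. While $A$ is disconnected, add the interior of a shortest path $v_0,\dots,v_p$ in $S\cup B$ that joins two different components of $A$.

No $v_j$ with $2\le j\le p-2$ is adjacent to $B$. Such a neighbor would lie in a component different from that of $v_0$ or from that of $v_p$, and would give a shorter path. So each round adds at most two vertices of $I$. There are fewer than $|B|$ rounds.

At the end, $A$ is connected, $|A\cap I|\le16L$, and $I\setminus A\subseteq\partial A$. Hence $|I|\le56L$. The tree edges leaving $S$ form a forest on $I\cup B$, which has at most $64L$ vertices. ∎

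### Proof of Theorem 4

Let $\varphi$ have $\ell$ variables and $s$ clauses of width at most a constant $d$. Choose a network satisfying (4), and put $L=2\ell$, so that $N\le2^L$. Some component, with $n'$ vertices say, contains at least $2^\ell$ connected $k$-sets. We define $\{0,1\}$-valued *features* on this component.

- If $k<2L$, use $1-y_{\{g\}}$ for each of its genes $g$.
- Otherwise, if $k>n'-L$, use $y_{\{g\}}$ for each of its genes $g$.
- Otherwise, fix a spanning tree and use $(1-y_{\{g\}})\,y_{\{g'\}}$ for both orientations $(g,g')$ of each tree edge.

There are at most $2n$ features, each of length $2$. A connected $k$-set of the component is determined by the set of features that equal $1$ on it. There are at most $128\ell$ of these, by Proposition 5 in the third case.

Run Steps 1–3 with features in place of genes, using Proposition 2 with $C=128$. Let $\zeta_j(S)$ be the sum of the features in pool $j$. It is a nonnegative integer and has an expression of length $4n$.

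Expand $\mathrm{val}_\varphi\circ\pi$ as a polynomial of degree at most $dT$ in the bits that record which pools are met. Substitute $\zeta_j$ for the $j$-th bit. This gives an expression $P_0$ of length $B_0=s(12n)^{dT}$. Put
$$P=P_0-B_0\sum_j\zeta_j(\zeta_j-1).$$
If some $\zeta_j(S)\ge2$, then $P(S)<0$. Otherwise $P(S)$ is the value of $\varphi$ at some assignment. So the maximum of $P$ over all connected $k$-sets is at most $\mathrm{opt}(\varphi)$. By Proposition 2, equality holds with probability at least $2^{-\eta\ell}$.

The expression $P$ has length $B=(ns\ell)^{O(1)}$. Apply Proposition 4 to the nonnegative expression $P+B$, and repeat as in the proof of Theorem 2, subtracting $B$ after rounding. Since $n=2^{o(\ell)}$, this gives $\mu_d\le\alpha(\mathcal N)$. ∎

### Proof of Theorem 5

Consider a system of linear equations modulo $2$ in $v$ variables, with three variables in each equation. The *sign* of an equation under an assignment is $1$ if it is satisfied and $-1$ otherwise. Let $\mathrm{bias}(a)$ be the average sign.

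Håstad's theorem [14] implies that, for every fixed integer $R\ge2$, it is NP-hard to distinguish the following two cases:

- **Yes:** some assignment has bias at least $\frac12$.
- **No:** every assignment has bias at most $2^{-R}$.

Complementing an assignment negates its bias. So in the No case $|\mathrm{bias}(a)|\le2^{-R}$ for all $a$. We may assume that $v$ is large.

Take the network for $\ell=v^2$. Since $N\ge2^{v^2}>(n+1)^v$, its connected $k$-sets shatter some $v$ genes. Use the network and these genes as advice, and identify the genes with the variables. Each set $S$ defines an assignment $a(S)$, and every assignment arises from a connected $k$-set. The sign of an equation is $\pm\prod_g(2y_{\{g\}}-1)$ over its three genes, an expression of length $27$.

Put
$$r=\lceil\log v\rceil,\qquad u=2^r,\qquad q=u^{2R},\qquad b=u^5,\qquad m=u^{2R+10}.$$
Independently for $j=1,\dots,q$, let $P_j$ be the product of the signs of $r$ independent uniformly random equations. It has length $27^r\le b$, and $\mathbf E P_j(S)=\mathrm{bias}(a(S))^r$. Apply Proposition 3, whose error term here is $10qb^2/m+1=11$.

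The numbers $\theta_j$ do not depend on the random choices, and $|\theta_jP_j|\le\frac12$. Use Hoeffding's inequality [10] and a union bound over the $2^v$ assignments. With probability at least $1-2^{v+1}e^{-2v}$, every nonempty $S$ satisfies
$$\Big|V(S)-\mathrm{bias}(a(S))^r\sum_j\theta_j\Big|\le\sqrt{qv}+11\le u^{R+1}.$$
Also $q/4\le\sum_j\theta_j\le q/2$ and $u^{R+5}/3\le\sigma(S)\le u^{R+5}/2$.

In the No case $|\mathrm{bias}|^r\le u^{-R}$, so $|V(S)|\le2u^{R+1}$ for every nonempty $S$. Hence $Z^*\le6u^{-4}\le1$.

In the Yes case some connected $k$-set has $\mathrm{bias}^r\ge1/u$, and therefore $V(S)\ge u^{2R-1}/4-u^{R+1}$. For $R\ge3$ and large $v$, this gives
$$Z^*\ge u^{R-7}=m^{(R-7)/(2R+10)}.$$
This is at least $m^{1/2-\varepsilon}$ once $R$ is large enough.

The reduction takes polynomial time with polynomial advice. A distinguishing algorithm would thus place NP in $\mathrm{BPP/poly}=\mathrm{P/poly}$. ∎
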